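\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\stmt}[2]{\par\bigskip\textsc{#1:} {\itshape #2}\par\bigskip}

\begin{document}

\title{The Identified Population Averages in\\ Nonseparable Mixed Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivatives of choice probabilities describe consumers who are on the margin between two alternatives. We determine what else a cross-section identifies in the mixed logit model with $J$ alternatives and exogenous attributes, when each consumer evaluates all alternatives with her own smooth utility function of unrestricted form. We consider population averages that depend on utility and its derivatives at finitely many points, and characterize those that are point identified for every distribution of preferences. Call two alternatives twins if they have the same attributes. When all menus are observed, the identified averages are exactly the linear combinations of choice probabilities, differences in consumer surplus between menus that contain twins, and derivatives of these. Hence average marginal utility among the buyers of an alternative is identified if and only if the menu contains twins. For $J\geq3$, the first $2J-1$ moments of marginal utility at an interior point are identified, and the mean of no other function of it is. For no $J$ is mean willingness to pay identified. When no menu in the support contains twins, the only identified averages are combinations of choice probabilities and their derivatives.
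\end{abstract}

\section{Introduction}

Multinomial choice models are routinely used to value changes in the attributes of products. The value of a change depends on the preferences of everyone it affects, whereas the response of demand reflects only those who switch. Chernozhukov, Fern\'andez-Val, and Newey (2019), henceforth CFN, made this precise for nonseparable models. They showed that derivatives of choice probabilities are averages of utility derivatives over consumers who are indifferent between two alternatives. They also found an exception: with linear random coefficients and independent additive disturbances, derivatives at zero give moments of the coefficients in the whole population, up to scale. They closed by asking what is needed to identify average utility derivatives for populations larger than the marginal one.

In this paper we answer that question for cross-section data in their leading example, the multinomial logit with nonseparable heterogeneity. Each consumer applies her own smooth utility function to the attributes of each of $J$ alternatives. Attributes are exogenous. No functional form is imposed, and no attribute is assumed to enter linearly or to have large support. We consider every population average that depends on utility and its derivatives at finitely many points. This class includes weighted average derivatives, consumer surplus, willingness to pay, and the distribution of gains from a change in attributes. We call an average identified if choice probabilities determine it whatever the distribution of preferences.

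The answer turns on \emph{twins}, meaning two alternatives in one menu with the same observed attributes. When all menus are observed, differences in average consumer surplus between menus that contain twins are identified. Our main result is that this is the only addition to the choice probabilities. For any support, an identified average must be a finite linear combination of choice probabilities, surplus at menus with twins, and derivatives of these. Without twins in the support, the marginal consumer formula of CFN thus exhausts the identified weighted average derivatives. With full support, the average derivative among all buyers of an alternative is identified exactly when the menu contains twins.

The result also shows how much of the identification of random coefficients is due to linearity. In the linear model, derivatives at zero reveal moments of every order. In the nonseparable model with $J\geq3$, menus of nearly identical alternatives reveal the first $2J-1$ moments of marginal utility, and no set of menus reveals the mean of any other function of it. The loss can be large. If only the first derivative of utility is bounded a priori, any two compactly supported distributions that share those moments arise, up to arbitrarily small contamination, from observationally equivalent populations. Mean willingness to pay is not identified for any $J$.

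For mixture models it is well understood that identification of an average is a question about the closed linear span of the conditional probabilities; see Bonhomme (2012) and Escanciano (2023). The difficulty is to determine the closure. Here the conditional probabilities are rational functions of exponentiated utilities, yet their closed span contains some logarithms and not others. We construct observationally equivalent populations directly, using an algebraic identity that reduces terms of degree $2J$ in the logit expansion to terms of lower degree. It is related to the classical identities of Newton and Frobenius for symmetric functions, for which see Buchstaber and Rees (2002).

Our model and question differ from those of earlier work on random coefficients. Fox et al.\ (2012) identified the distribution of linear coefficients in the logit model. Allen and Rehbeck (2020) allowed unknown disturbance distributions and discussed some nonlinear specifications. Gautier and Kitamura (2013) used linearity and large support, while Berry and Haile (2010) and Fox and Gandhi (2016) allowed nonlinear utilities together with an additive regressor of large support. Bhattacharya (2018) showed that under general heterogeneity the money metric effect of a change in attributes is only set identified. G\"olz, Haghtalab, and Yang (2025) showed that binary logit choices from a finite unstructured set do not identify mean utility, and Aouad, El Gadarri, and Farias (2025) recovered its ordering under symmetric heterogeneity. Scheid et al.\ (2026) studied inference on identified sets in choice models with latent types. To our knowledge, neither the characterization given here nor the count $2J-1$ has appeared before.

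Section 2 describes the model. Section 3 shows what twins identify. Section 4 gives the characterization and applies it to average derivatives and welfare. Section 5 treats the distribution of marginal utility. Section 6 concludes. Proofs are in the Appendix.

\section{Nonseparable Mixed Logit Model}

We observe a cross-section of $(Y,X)$, where $X=(X^1,\ldots,X^J)$ lists the attributes of $J\geq2$ alternatives and $Y$ is the alternative chosen. Attributes lie in a compact convex set $\cX\subset\mathbb{R}^d$ with nonempty interior. We call $\bx=(x^1,\ldots,x^J)\in\cX^J$ a menu. The consumer chooses the alternative with the largest
\[
U_j=u(X^j,\eta)+v_j,
\]
where $\eta$ may be infinite dimensional.

\stmt{Assumption 1}{(Mixed Logit) $X$, $\eta$, and $v$ are mutually independent, and $v_1,\ldots,v_J$ are i.i.d.\ Type I extreme value.}

This is Example 1 of CFN with one function applied to all alternatives. Linear $u$ gives the usual mixed logit of McFadden and Train (2000). From now on we suppress $\eta$ and regard $u$ as a random function. Let $C^r$ be the space of $r$ times continuously differentiable functions on $\cX$, with norm $\|f\|=\sum_{|\alpha|\leq r}\sup|\partial^\alpha f|/\alpha!$. This norm satisfies $\|f_1f_2\|\leq\|f_1\|\|f_2\|$.

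\stmt{Assumption 2}{(Nonseparability) $u$ lies in a given nonempty, bounded, open set $\cU\subset C^r$, where $r\geq1$.}

Openness expresses the absence of a functional form. It is compatible with strict shape restrictions, such as a negative price derivative or, when $r\geq2$, a negative definite Hessian. The set $\cU$ may also be an arbitrarily small neighborhood of a bounded set of linear functions.

A \emph{population} is any Borel probability distribution on $\cU$. The choice probabilities are
\[
P_j(\bx)=\E[p_j(\bx,u)],\qquad p_j(\bx,u):=\frac{e^{u(x^j)}}{\sum_{l=1}^Je^{u(x^l)}}.
\]
They are continuous, so the data reveal them on the support $\cS$ of $X$. Relabeling the alternatives only relabels the probabilities. We therefore take the closed set $\cS$ to be invariant under permutations of the alternatives. Alternative specific utility functions can be accommodated by placing the attributes of different alternatives in disjoint parts of $\cX$.

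We say that $\E[g(u)]$ is \emph{identified} if it has the same value in any two populations whose choice probabilities agree on $\cS$. We consider the following averages.

\stmt{Assumption 3}{(Finitely Many Points) For a finite set $A\subset\cX$ and an integer $k\geq0$, $g(u)$ is a Borel function of the derivatives of $u$ of orders $0,\ldots,k$ at the points of $A$. Also, $g$ is bounded on $\cU$ and $r\geq(2J-1)k$.}

The condition on $r$ ensures that the derivatives in our formulas exist. Nonidentification carries over to smaller $r$, because $\cU$ contains a bounded open subset of every smoother space.

\section{Identification with Twins}

The derivative formula of CFN is here
\begin{equation}\label{marginal}
\partial_{x^l}P_j(\bx)=\E\big[p_l(\bx,u)\{1(j=l)-p_j(\bx,u)\}\nabla u(x^l)\big].
\end{equation}
The weight on $\nabla u(x^l)$ is, up to sign, the density of indifference between $l$ and its competitors. We call it a \emph{marginal weight}. Welfare involves a different weight. Up to a constant, consumer surplus in utility units is (Small and Rosen, 1981)
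\[
s(\bx,u):=\log\Big(\frac1J\sum_{l=1}^Je^{u(x^l)}\Big),\qquad V(\bx):=\E[s(\bx,u)],
\]
and
\[
\partial_{x^l}V(\bx)=\E[p_l(\bx,u)\nabla u(x^l)]=P_l(\bx)\,\E[\nabla u(x^l)\mid Y=l,X=\bx].
\]
This is an average over all buyers of $l$, and we call $p_l(\bx,u)$ a \emph{buyer weight}.

A menu \emph{contains twins} if $x^l=x^j$ for some $j\neq l$. Then $p_l=p_j$ for every consumer, so \eqref{marginal} gives
\begin{equation}\label{twin}
\partial_{x^l}\{P_l(\bx)-P_j(\bx)\}=\E[p_l(\bx,u)\nabla u(x^l)]=\partial_{x^l}V(\bx).
\end{equation}
Among consumers who buy one of the twins, the choice between the two is unrelated to $u$. Those who switch after a small change are therefore representative of the buyers.

\stmt{Theorem 1}{If Assumptions 1 and 2 are satisfied and $\cS=\cX^J$, then $V(\bx)-V(\tilde\bx)$ is identified whenever each of $\bx$ and $\tilde\bx$ contains twins.}

When all alternatives have attributes $x$, surplus is $u(x)$ and \eqref{twin} gives $\E[\nabla u(x)]$. This case is the calculation that CFN made at zero for linear utility. Integrating it identifies the mean utility function up to a constant. Theorem 1 applies to other menus as well, and its derivatives identify the buyer average even for an alternative that is not itself a twin.

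\section{Nonidentification of Other Averages}

We now show that no further average is identified. A function of $u$ is \emph{elementary of order $n\geq0$ at the menu $\ba$} if it is one of the following:
\begin{enumerate}
\item[(a)] a partial derivative of order $n$ of $\bx\mapsto p_j(\bx,u)$, evaluated at $\ba$;
\item[(b)] when $a^1=a^2$, a partial derivative of order $n$ of $(y,x^3,\ldots,x^J)\mapsto s((y,y,x^3,\ldots,x^J),u)$, evaluated at $(a^1,a^3,\ldots,a^J)$.
\end{enumerate}
Let $\cS_A:=\cS\cap A^J$ be the finite set of menus in the support that can be formed from $A$.

\stmt{Theorem 2}{Suppose that Assumptions 1--3 are satisfied. If $\E[g(u)]$ is identified, then on $\cU$ the function $g$ is a constant plus a linear combination of elementary functions of order at most $(2J-1)k$ at menus in $\cS_A$, in which the coefficients of the undifferentiated surplus terms sum to zero. The converse holds if either (i) $\cS=\cX^J$, or (ii) $\cS$ is the closure of an open set and no menu in $\cS$ contains twins.}

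The necessary condition holds for every support. Although there may be a continuum of observed menus, only the finitely many that can be formed from $A$ appear in it. For given $A$ and $k$, the identified averages form a finite dimensional space. Each identified $g$ is a polynomial in the derivatives of $u$, with coefficients that are analytic in the levels of $u$.

When identification fails, it fails near every population, since two observationally equivalent populations can be mixed with any third in any proportion. It need not fail at every population. It also fails in any larger model, such as one where the distribution of $v$ is unknown but may be extreme value.

We first apply the theorem to the question of CFN. Let $\partial_iu$ be the derivative with respect to the $i$th attribute.

\stmt{Corollary 3}{Suppose that Assumptions 1 and 2 are satisfied with $r\geq2J-1$.

(i) Let $\omega(u)$ be a bounded Borel function of the values of $u$ on a finite set $A$ containing $x_0$. If $\E[\omega(u)\partial_iu(x_0)]$ is identified, then $\omega$ is a linear combination of marginal weights $p_l(\ba,u)\{1(j=l)-p_j(\ba,u)\}$ and buyer weights $p_l(\ba,u)$, where $\ba\in\cS_A$, $a^l=x_0$, and buyer weights occur only for menus that contain twins. The converse holds under either support condition of Theorem 2.

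(ii) If $\cS=\cX^J$, then $\E[\partial_iu(x^l)\mid Y=l,X=\bx]$ is identified if and only if $\bx$ contains twins.

(iii) $\E[\partial_iu(x_0)]$ is identified if $\cS$ contains a neighborhood of $(x_0,\ldots,x_0)$, and is not identified if $(x_0,\ldots,x_0)\notin\cS$.}

Thus three kinds of population can be reached. Ordinary menus reach the marginal consumers, menus with twins reach the buyers, and menus of identical alternatives reach everyone. The next result concerns discrete changes.

\stmt{Corollary 4}{Suppose that Assumptions 1 and 2 are satisfied and $\cS=\cX^J$.

(i) $V(\bx)-V(\tilde\bx)$ is identified if and only if both menus contain twins or one is a permutation of the other.

(ii) Let $\delta=u(x_1)-u(x_0)$ with $x_1\neq x_0$, and let $\gamma$ be a bounded Borel function on the range of $\delta$ over $\cU$. Then $\E[\gamma(\delta)]$ is identified if and only if $\gamma(\delta)$ is a linear combination of
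\[
1,\quad\delta,\quad(J-i+ie^\delta)^{-1},\quad\log(J-i+ie^\delta),\qquad(i=1,\ldots,J-1),
\]
where the logarithm is omitted when $J=2$.}

The listed functions are analytic on the real line and grow at most linearly. Hence the mean gain from changing a product from $x_0$ to $x_1$ is identified, but its variance is not. If $\cU$ allows both signs of $\delta$, neither is the share of consumers who gain. In this model the data determine the mean of a cardinal quantity, measured in units of the logit disturbance, without determining the outcome of a vote as a share.

\bigskip

\textsc{Example 1:} \textit{(Willingness to Pay) Let the second attribute be price, and let $\cU$ require $\partial_2u<-c$ for some $c>0$. Marginal willingness to pay for the first attribute is $-\partial_1u(x_0)/\partial_2u(x_0)$. This is not a polynomial in the derivatives of $u$, so its mean is not identified for any $J$ or any support. With full support the ratio of means $-\E[\partial_1u(x_0)]/\E[\partial_2u(x_0)]$ is identified.}

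\bigskip

Observing menus of several different sizes does not identify mean willingness to pay, the variance of gains, or the share who gain. Choice probabilities for a menu can be computed from those for a menu that repeats each alternative equally often. So data on finitely many sizes are implied by data on a single common multiple of them.

\section{Moments of Marginal Utility}

With linear utility, $\nabla u$ is the vector of random coefficients, and derivatives of choice probabilities at identical alternatives give its moments. Part of this argument survives without linearity. For $n\leq J-1$,
\[
\partial_{x^1}\cdots\partial_{x^n}P_J(x_0,\ldots,x_0)=(-1)^n\,n!\,J^{-n-1}\,\E[\nabla u(x_0)^{\otimes n}].
\]
Derivatives of high order must involve some alternative more than once, and then they mix marginal utility with curvature. The next result shows exactly how far the two can be separated.

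\stmt{Theorem 5}{Suppose that Assumptions 1 and 2 are satisfied with $r\geq2J-1$, $x_0$ is interior to $\cX$, and $\cS$ contains a neighborhood of $(x_0,\ldots,x_0)$. Let $\gamma$ be a bounded Borel function on $\{\nabla u(x_0):u\in\cU\}$. If $J\geq3$, then $\E[\gamma(\nabla u(x_0))]$ is identified if and only if $\gamma$ is a polynomial of degree at most $2J-1$. If $J=2$, it is identified if and only if $\gamma$ is a polynomial of degree at most $3$ with no quadratic terms.}

Binary choice identifies the first and third moments of marginal utility but not the second. Three alternatives identify five moments, and each further alternative adds two. Observing menus far from $(x_0,\ldots,x_0)$ adds none.

The identified moments give bounds on other features of marginal utility, including willingness to pay, through the classical moment problem (Karlin and Studden, 1966). One might hope that the rest of the data always narrows these bounds substantially. That is not so when, as in CFN, only the first derivative of utility is assumed to be bounded.

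\stmt{Theorem 6}{Suppose that Assumption 1 is satisfied, and fix $x_0\in\cX$ and $r\geq1$. Let $\nu_0$ and $\nu_1$ be compactly supported distributions on $\mathbb{R}^d$ with the same moments through order $2J-1$. There is $M<\infty$ such that for every $\epsilon>0$ there are two distributions of $u$, with bounded support in $C^r$ and $\sup|\nabla u|\leq M$, that have the same choice probabilities at every menu and under which the distributions of $\nabla u(x_0)$ are within $\epsilon$ of $\nu_0$ and $\nu_1$, respectively, in total variation.}

The second derivatives of these utilities grow as $\epsilon$ shrinks. A prior bound on curvature may therefore tighten the moment bounds, although by Theorem 5 no positive bound restores identification.

\section{Conclusion}

We have characterized the identified population averages in the nonseparable mixed logit model, among those that involve utility at finitely many points. Going beyond choice probabilities and their derivatives requires alternatives with the same observed attributes. With full support one obtains mean utility, surplus differences between menus with twins and, for $J\geq3$, exactly $2J-1$ moments of marginal utility. Estimates of mean willingness to pay or of the share who gain rest on further restrictions. Our positive results use the logit form, including the independence of the disturbances of twins. We have not determined the corresponding lists for other known disturbance distributions or for panel data, nor the sharp bounds at a given population.

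\section{Appendix: Proofs of Theorems}

\textbf{Proof of Theorem 1:} Since $\cU$ is bounded, derivatives up to order $r$ can be taken under the expectation. Suppose that two or more alternatives have the same attributes, and move them together along a segment while the others stay fixed. By \eqref{twin}, the choice probabilities determine the derivative of $V$ along the segment, and hence the change in $V$. Starting from $\bx$, move a pair of twins to the attributes of a third alternative, then move these three to a fourth, and continue until all $J$ coincide. Do the same for $\tilde\bx$, and join the two resulting menus by moving all $J$ alternatives together. \textit{Q.E.D.}

\bigskip

The remaining proofs use an algebra that records surplus and choice probabilities together. Throughout, $K:=2J-1$ and $C$ denotes constants. Consider arrays $F=(F_0;F_1,\ldots,F_J)$ of continuous functions on $\cX^J$, added componentwise and multiplied by
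\[
(FG)_0=F_0G_0,\qquad(FG)_j=F_0G_j+F_jG_0,\quad(j=1,\ldots,J).
\]
They form a commutative algebra with unit $1=(1;0,\ldots,0)$. All components of $F^2$ vanish at any menu where $F_0$ vanishes. For $f\in C^r$ let
\[
\av f:=\big(\bar f;\,f(x^1)-\bar f,\ldots,f(x^J)-\bar f\big),\qquad\bar f:=\frac1J\sum_jf(x^j).
\]
These are the value of $\theta\mapsto\sum_j\theta_jf(x^j)$ at the center of the unit simplex and its derivatives toward the $J$ vertices. Multiplication of arrays is the product rule. Accordingly, for $F_0>0$ put $\log F:=(\log F_0;F_1/F_0,\ldots,F_J/F_0)$. Then
\begin{equation}\label{L}
L(u):=\log\av{e^u}=\big(s(\bx,u);\,Jp_1(\bx,u)-1,\ldots,Jp_J(\bx,u)-1\big).
\end{equation}

Let $\cR$ be the set of arrays that can be written as
\begin{equation}\label{rep}
F=\sum_{n=1}^\infty c_n\av{f_{n1}}\cdots\av{f_{nK}},\qquad\|f_{ni}\|\leq1,\quad\sum_n|c_n|<\infty,
\end{equation}
and let $\|F\|_\cR$ be the infimum of $\sum_n|c_n|$ over such representations. This is a quotient of an $\ell^1$ space by a closed subspace, so it is a Banach space. Products of fewer than $K$ factors belong to it because $\av1=1$. Each component of \eqref{rep} converges together with its derivatives up to order $r$.

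Given $A$ and $k$, let $C^r_A$ be the set of $f\in C^r$ whose derivatives of orders $0,\ldots,k$ vanish on $A$. It is an ideal of $C^r$. Define the Banach space $\cI\subset\cR$ and the norm $\|\cdot\|_\cI$ in the same way, requiring in addition that $f_{n1}\in C^r_A$ for all $n$.

Finally, define arrays $Q_i(f)$ by the formal power series
\[
\sum_{i\geq0}Q_i(f)\zeta^i=\exp\Big(J\sum_{n\geq1}\frac{(-1)^{n-1}}{n}\av{f^n}\zeta^n\Big).
\]
Each $Q_i(f)$ is a linear combination of products $\av{f^{n_1}}\cdots\av{f^{n_l}}$ with $n_1+\cdots+n_l=i$, and the coefficient of $\av f^i$ is $J^i/i!$. The zeroth component of the series is $\prod_j(1+\zeta f(x^j))$. So $Q_i(f)_0=0$ for $i>J$, and
\begin{equation}\label{QJ}
Q_J(f)_0=\prod_jf(x^j),\qquad Q_J(1)=1.
\end{equation}

\stmt{Lemma A1}{For every $f\in C^r$,
\begin{equation}\label{identity}
\sum_{i=0}^{J-1}(J-i)\,Q_i(f)\,Q_{2J-i}(f)=0.
\end{equation}
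Consequently $\cR$ is an algebra and $\cI$ is an ideal in it, with $\|FG\|_\cR\leq C\|F\|_\cR\|G\|_\cR$ and $\|FG\|_\cI\leq C\|F\|_\cI\|G\|_\cR$.}

\textbf{Proof:} The zeroth component of \eqref{identity} vanishes because $2J-i>J$. Fix a menu, and put $t_j=f(x^j)$ and $q(\zeta)=\prod_j(1+\zeta t_j)=\sum_iq_i\zeta^i$. The $j$th component of $\sum_iQ_i(f)\zeta^i$ is
\[
Jq(\zeta)\Big\{\log(1+\zeta t_j)-\frac1J\sum_l\log(1+\zeta t_l)\Big\}.
\]
The $j$th component of \eqref{identity} is $\sum_{i<J}(J-i)q_i\,Q_{2J-i}(f)_j$. It therefore equals $J\{\phi(t_j)-J^{-1}\sum_l\phi(t_l)\}$, where $\phi(t)$ is the coefficient of $\zeta^{2J}$ in $(Jq-\zeta q')\,q\,\log(1+\zeta t)$. Write $q^2=\sum_{l=0}^{2J}R_l\zeta^l$. Then $(Jq-\zeta q')q=\frac12\sum_l(2J-l)R_l\zeta^l$, so
\[
\phi(t)=-\frac12\sum_{n=1}^{2J}R_{2J-n}(-t)^n=\frac12\Big\{R_{2J}-\prod_l(t_l-t)^2\Big\}.
\]
Thus $\phi(t_j)=R_{2J}/2$ for every $j$, which proves \eqref{identity}.

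In \eqref{identity} the product $\av f^{2J}$ has a positive coefficient, and every other product has at most $K$ factors. Substitute $f=\sum_{i=1}^{2J}c_if_i$ and take the coefficient of $c_1\cdots c_{2J}$. This expresses $\av{f_1}\cdots\av{f_{2J}}$ as a fixed linear combination of products $\prod_B\av{\prod_{i\in B}f_i}$, where $B$ runs over the blocks of a partition of $\{1,\ldots,2J\}$ into at most $K$ blocks. Multiplying functions preserves both the bound $\|f\|\leq1$ and membership in $C^r_A$. At most $K$ rounds of this reduction turn a product of $2K$ factors into products of at most $K$ factors. The inequalities follow. \textit{Q.E.D.}

\stmt{Lemma A2}{If $w\in C^r$ is positive, then $\av w^{-1}$ and $\log\av w$ belong to $\cR$.}

\textbf{Proof:} We have $\|e^{-tw/J}\|\leq C(1+t)^re^{-ct}$ for some $c>0$, so $G=\int_0^\infty Q_J(e^{-tw/J})\,dt$ converges in $\cR$. By \eqref{QJ}, $G_0=1/\bar w$. Hence $(1-G\av w)^2=0$, and $G(2-G\av w)\in\cR$ is the inverse of $\av w$. Inversion is continuous in a Banach algebra, so $\log\av w=\int_0^1\av{w-1}\av{1+t(w-1)}^{-1}dt$ also belongs to $\cR$. \textit{Q.E.D.}

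\bigskip

The next lemma says that every element of $\cR$ is generated exactly by a signed mixture of utilities close to any given one.

\stmt{Lemma A3}{Let $w\in C^r$ be positive. There are $C$ and $\varepsilon_0>0$ such that for $0<\varepsilon\leq\varepsilon_0$ and $F\in\cR$ there is a countably supported signed measure $\sigma$ on $\{z\in C^r:\|z\|\leq\varepsilon\}$, with total mass zero and total variation at most $C\varepsilon^{-K}\|F\|_\cR$, such that
\[
\int\log\av{w+z}\,d\sigma(z)=F.
\]
If $F\in\cI$, the same holds with $\|F\|_\cI$ in the bound and with $\sigma$ giving integral zero to every bounded function of the derivatives of $z$ of orders $0,\ldots,k$ on $A$.}

\textbf{Proof:} Take $f_1,\ldots,f_K$ of norm at most one. For $\xi\in\{-1,1\}^K$ let $f_\xi=K^{-1}\sum_i\xi_if_i$, and let $\tau$ put mass $2^{-K}\xi_1\cdots\xi_K$ on $\varepsilon f_\xi$. The array $2^{-K}\sum_\xi\xi_1\cdots\xi_K\av{f_\xi}^n$ retains only the monomials in which every $\av{f_i}$ has an odd power. It is zero for $n<K$ and equals $K!K^{-K}\prod_i\av{f_i}$ for $n=K$. For $n>K$ it is $\prod_i\av{f_i}$ times an element of norm at most $C^n$. By Lemmas A1 and A2, for small $\varepsilon$ the series
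\[
\log\av{w+z}=\log\av w+\sum_{n\geq1}\frac{(-1)^{n-1}}{n}\av w^{-n}\av z^n
\]
converges in $\cR$ when $\|z\|\leq\varepsilon$. Therefore, with $c=(-1)^{K-1}(K-1)!K^{-K}$,
\begin{equation}\label{one}
\int\log\av{w+z}\,d\tau(z)=c\,\varepsilon^K\av w^{-K}\av{f_1}\cdots\av{f_K}(1+G),\qquad\|G\|_\cR\leq C\varepsilon.
\end{equation}

Now represent $\av w^KF$ as in \eqref{rep} with $\sum_n|c_n|\leq C\|F\|_\cR$. Let $\tau_n$ be the measure just constructed for the $n$th product, and put $\sigma_1=(c\varepsilon^K)^{-1}\sum_nc_n\tau_n$. Its total mass is zero and its total variation is at most $C\varepsilon^{-K}\|F\|_\cR$. By \eqref{one}, the residual $F-\int\log\av{w+z}\,d\sigma_1$ has norm at most $C\varepsilon\|F\|_\cR$. This is at most $\|F\|_\cR/2$ if $\varepsilon_0$ is small. Apply the construction to the residual, and continue. The sum $\sigma$ of the resulting measures converges in total variation and has the required properties.

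If $F\in\cI$, use representations with $f_{n1}\in C^r_A$. By Lemma A1 all the bounds then hold in $\|\cdot\|_\cI$. Changing the sign of $\xi_1$ reverses the mass that $\tau_n$ assigns, and leaves the derivatives of orders $0,\ldots,k$ on $A$ unchanged. So each $\tau_n$, and hence $\sigma$, gives integral zero to bounded functions of those derivatives. \textit{Q.E.D.}

\bigskip

The last lemma changes surplus away from twins without changing choice probabilities.

\stmt{Lemma A4}{Let $W(\bx)=\sum_n\prod_{j=1}^Jf_{nj}(x^j)$ be a finite sum with $f_{nj}\in C^r$. If $W$ is symmetric in $x^1,\ldots,x^J$ and vanishes at every menu that contains twins, then $(W;0,\ldots,0)\in\cR$.}

\textbf{Proof:} For $\theta$ in the simplex,
\[
\sum_n\prod_{j=1}^J\Big(\sum_l\theta_lf_{nj}(x^l)\Big)=\sum_{l_1,\ldots,l_J}\theta_{l_1}\cdots\theta_{l_J}W(x^{l_1},\ldots,x^{l_J})=J!\,\theta_1\cdots\theta_J\,W(\bx).
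\]
The product $\theta_1\cdots\theta_J$ is maximized at the center of the simplex, so its derivatives there vanish. Hence $\sum_n\prod_j\av{f_{nj}}=J!J^{-J}(W;0,\ldots,0)$. \textit{Q.E.D.}

\bigskip

\textbf{Proof of Theorem 2:} For the converse, the expectation of an elementary function of type (a) is a derivative of $P_j$ at a point of $\cS$. It is determined by $P_j$ on $\cS$ under either support condition. Functions of type (b) occur only under (i). In that case Theorem 1 identifies $V(y,y,x^3,\ldots,x^J)$ up to an additive constant, and the constant cancels.

Now suppose that $\E[g(u)]$ is identified. Let $\cN$ be the set of $F\in\cR$ with $F_1=\cdots=F_J=0$ on $\cS$. By Lemma A2, $L(u)\in\cR$ for every $u$.

\medskip

\textit{Step 1: $g(u)=c+\lambda(L(u))$ for a constant $c$ and a linear functional $\lambda$ on $\cR$ that vanishes on $\cN+\cI$.} Let $\nu$ be a finitely supported signed measure on $\cU$ with total mass zero and $\int L\,d\nu=N+F$, where $N\in\cN$ and $F\in\cI$. Fix $u_0\in\cU$. Apply the second part of Lemma A3 to $F$ with $w=e^{u_0}$, taking $\varepsilon$ so small that $\log(w+z)\in\cU$ whenever $\|z\|\leq\varepsilon$. Regard $\sigma$ as a measure on these utilities. Then $\int L\,d\sigma=F$ and $\int g\,d\sigma=0$.

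The measure $\nu-\sigma$ has total mass zero and $\int L\,d(\nu-\sigma)=N$. If it is nonzero, \eqref{L} shows that its normalized positive and negative parts are populations with the same choice probabilities on $\cS$. Identification gives $\int g\,d(\nu-\sigma)=0$, so $\int g\,d\nu=0$. Thus every linear relation among the vectors $(1,L(u))$, with $L(u)$ taken modulo $\cN+\cI$, also holds among the numbers $g(u)$. The map from these vectors to $g(u)$ therefore extends linearly, which gives $c$ and $\lambda$.

\medskip

Put $m=Kk$. Call $F\in\cR$ \emph{flat} if, at every $\ba\in\cS_A$, the derivatives of orders $0,\ldots,m$ of $F_1,\ldots,F_J$ vanish and, when $a^1=a^2$, so do those of the restriction of $F_0$ to $x^1=x^2$. The next two steps show that every flat $F$ lies in $\cN+\cI$. For $a\in A$ and $\rho>0$, let $\psi_a^\rho$ be a smooth function that equals one near $a$ and vanishes outside the ball of radius $\rho$ around $a$. We always take $\rho$ small enough that these closed balls are disjoint. The $\rho$-box around $\ba\in A^J$ is $\{\bx:|x^j-a^j|\leq\rho\text{ for all }j\}$.

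\medskip

\textit{Step 2: Reduction to Taylor polynomials.} Fix $\rho_0$. For $f\in C^r$ and $0\leq l\leq m$, let
\[
f^{(l)}(x)=\sum_{a\in A}\psi_a^{\rho_0}(x)\sum_{|\alpha|=l}\frac{\partial^\alpha f(a)}{\alpha!}(x-a)^\alpha.
\]
The remainder $f-\sum_{l\leq m}f^{(l)}$ has zero derivatives through order $m$ on $A$. Each of these pieces has norm at most $C\|f\|$. Write a flat $F$ as in \eqref{rep}, expand every factor into its pieces, and let
\[
F^\circ=\sum_nc_n\sum_{l_1+\cdots+l_K\leq m}\av{f_{n1}^{(l_1)}}\cdots\av{f_{nK}^{(l_K)}}.
\]
Every omitted product contains a remainder or, because $m=Kk$, a piece with $l_i>k$. Either one belongs to $C^r_A$, so $F-F^\circ\in\cI$. The pieces $f^{(l)}$ range over finite dimensional spaces of smooth functions. Hence $F^\circ_0$ is a finite sum of products of smooth functions of the individual $x^j$.

Near any $\ba\in A^J$, the components of $\av{f^{(l)}}$ are homogeneous polynomials of degree $l$ in $\bx-\ba$. So near $\ba$ the components of $F^\circ$ are polynomials of degree at most $m$, while the omitted products have zero derivatives through order $m$ at $\ba$. Flatness now implies that $F^\circ_1,\ldots,F^\circ_J$ vanish on a neighborhood of $\cS_A$. It also implies that $F^\circ_0$ vanishes at all menus near $\cS_A$ with $x^1=x^2$. By symmetry of $F_0^\circ$ and $\cS_A$, it vanishes at all menus near $\cS_A$ that contain twins.

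\medskip

\textit{Step 3: $F^\circ\in\cN+\cI$.} For small $\rho$, the function
\[
W(\bx)=F^\circ_0(\bx)\sum_{\ba\in\cS_A}\prod_{j=1}^J\psi_{a^j}^\rho(x^j)
\]
satisfies the conditions of Lemma A4. So $N=(W;0,\ldots,0)\in\cN$, and all components of $G=F^\circ-N$ vanish on a neighborhood of $\cS_A$.

Choose $\rho'$ so small that $G$ vanishes on the $\rho'$-boxes around the menus in $\cS_A$, and that the $\rho'$-boxes around the other menus in $A^J$ do not meet $\cS$. This is possible because $\cS$ is closed. Put $\psi=\sum_{a\in A}\psi_a^{\rho'}$ and $H=Q_J(\psi)^2$. By \eqref{QJ}, all components of $H$ vanish outside the boxes. Hence $GH$ vanishes on $\cS$, and $GH\in\cN$. Also $\psi^n-1\in C^r_A$ for every $n$, and $Q_J(1)=1$, so $1-H\in\cI$. Thus
\[
F^\circ=N+GH+G(1-H)\in\cN+\cI.
\]

\medskip

\textit{Step 4: Conclusion.} The flat arrays are the common kernel of finitely many linear functionals, namely the derivatives in their definition. By Steps 1--3, $\lambda$ vanishes on that kernel, so it is a linear combination of those functionals. Applying them to \eqref{L} gives the stated form of $g$. Since $1\in\cN$ we have $\lambda(1)=0$, which says that the coefficients of the undifferentiated surplus terms sum to zero. \textit{Q.E.D.}

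\bigskip

We use two facts below. First, because $\cU$ is open, the values and derivatives of $u$ on $A$, up to any order not exceeding $r$, range over an open set. Second, by the chain rule, an elementary function of order $n\geq1$ is a sum of monomials in derivatives of $u$ whose orders add up to $n$. Its coefficients are polynomials in the $p_j$, and hence rational functions of $w_a:=e^{u(a)}$, $a\in A$. Write $T_\ba=\sum_jw_{a^j}$. Two of these linear forms are proportional only if the menus are permutations of each other.

\bigskip

\textbf{Proof of Corollary 3:} For (i), apply Theorem 2 with $k=1$. Fix the levels of $u$ on $A$ and compare the coefficients of the monomial $\partial_iu(x_0)$. Only elementary functions of order one contain this monomial. Its coefficient is a marginal weight for type (a), and a multiple of a buyer weight at a menu with twins for type (b). Conversely, each such weight times $\partial_iu(x_0)$ is, after relabeling the alternatives, a multiple of an elementary function of order one.

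For (ii), $P_l(\bx)$ is identified and positive, so the question concerns $\omega=p_l(\bx,u)$ with $A=\{x^1,\ldots,x^J\}$. If $\bx$ contains twins, (i) gives identification. Otherwise, the weights allowed by (i) that have a pole along $T_\bx=0$ are spanned by $w_{x^l}w_{x^j}/T_\bx^2$, $j\neq l$. Identification would require
\[
w_{x^l}\Big(T_\bx-\sum_{j\neq l}c_jw_{x^j}\Big)\Big/T_\bx^2
\]
to have no such pole for some constants $c_j$. The numerator is a nonzero quadratic divisible by $w_{x^l}$, so it is not a multiple of $T_\bx^2$.

For (iii), sufficiency follows from \eqref{twin}. If $(x_0,\ldots,x_0)\notin\cS$, apply Theorem 2 with $A=\{x_0\}$. Then $\cS_A$ is empty, so an identified $g$ is constant, and $\partial_iu(x_0)$ is not. \textit{Q.E.D.}

\bigskip

\textbf{Proof of Corollary 4:} Apply Theorem 2 with $k=0$. In (i), sufficiency follows from Theorem 1 and the symmetry of $V$. Suppose that $\bx$ contains no twins and is not a permutation of $\tilde\bx$, and let $A$ consist of the attributes in the two menus. Identification would express $\log T_\bx$ as a rational function plus a combination of logarithms of linear forms not proportional to $T_\bx$. Differentiate with respect to $w_{x^1}$. The left side has a pole of order exactly one along $T_\bx=0$. On the right, the logarithms contribute no pole there, and the derivative of a rational function has either no pole or one of order at least two. This is a contradiction.

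For (ii), take $A=\{x_0,x_1\}$. At a menu with $i$ copies of $x_1$, surplus is $u(x_0)+\log\{(J-i+ie^\delta)/J\}$. The probabilities are constant for $i\in\{0,J\}$, and otherwise are nonconstant affine functions of $(J-i+ie^\delta)^{-1}$. The menu contains twins unless $J=2$ and $i=1$. \textit{Q.E.D.}

\bigskip

\textbf{Proof of Theorem 5:} For necessity, apply Theorem 2 with $A=\{x_0\}$ and $k=1$. The only menu in $\cS_A$ has $p_j=1/J$, and its undifferentiated surplus has coefficient zero. So $\gamma(\nabla u(x_0))$ is a polynomial in the derivatives of $u$ at $x_0$, with constant coefficients and degree at most $2J-1$. On an open set this polynomial depends only on the gradient, so it involves no other derivative. When $J=2$, $p_j-1/2$ is odd in $u$ and surplus at twins is linear in $u$, so there are no quadratic terms.

For sufficiency it is enough to identify $\E[\{b'\nabla u(x_0)\}^n]$ for every $b\in\mathbb{R}^d$ and the relevant $n$. Suppose first that $J=2$. The first moment is given by \eqref{twin}. Put $\delta_t=u(x_0+tb)-u(x_0)$. Then $\E[\delta_t]$ is identified for small $t$ by integrating \eqref{twin}, and the third moment is obtained from
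\[
P_1(x_0+tb,x_0)=\tfrac12+\tfrac14\E[\delta_t]-\tfrac1{48}t^3\,\E[\{b'\nabla u(x_0)\}^3]+O(t^4).
\]

Now let $J\geq3$ and $1\leq n\leq2J-1$. Consider menus $x^j=x_0+t_jb$. Let $\mathcal F_n$ be the space of polynomials in $\pi_1,\ldots,\pi_n$ that are homogeneous of weight $n$, where $\pi_i$ has weight $i$. For $\Phi\in\mathcal F_n$ and $t\in\mathbb{R}^J$ put
\[
\pi_i(t)=\frac1J\sum_jt_j^i,\qquad H_t(y)=\sum_{i=1}^n\frac{\partial\Phi}{\partial\pi_i}(\pi(t))\,y^i.
\]
Substituting the arrays $\av{y^i}$ for $\pi_i$ in $\Phi$ gives an array with components
\[
\Phi_0(t)=\Phi(\pi(t)),\qquad\Phi_j(t)=H_t(t_j)-\frac1J\sum_lH_t(t_l).
\]
Write $e^{u(x_0+yb)-u(x_0)}=1+\sum_{i=1}^nc_iy^i+o(|y|^n)$. By \eqref{L}, the Taylor term of degree $n$ in $t$ of $Jp_j-1$ is $\Phi_j$, where $\Phi$ is the weight $n$ part of $\log(1+\sum_ic_i\pi_i)$. The coefficient of $\pi_1^n$ in this $\Phi$ is $(-1)^{n-1}\{b'\nabla u(x_0)\}^n/n$. It therefore suffices to show that the linear map $\Phi\mapsto(\Phi_1,\ldots,\Phi_J)$ is injective on $\mathcal F_n$. For then $\{b'\nabla u(x_0)\}^n$ is a fixed linear combination of derivatives of the $p_j$, and we may take expectations.

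Suppose that $\Phi_1=\cdots=\Phi_J=0$, so that $H_t(t_j)$ does not depend on $j$. Dividing $H_t(t_j)-H_t(t_l)$ by $t_j-t_l$ and passing to the limit gives $H_t'(t_j)=0$ whenever $t_j=t_l$ for some $l\neq j$. Also $\partial\Phi_0/\partial t_j=H_t'(t_j)/J$. Moving groups of equal coordinates as in the proof of Theorem 1 shows that $\Phi_0(t)=\Phi_0(0)=0$ whenever two coordinates coincide. So $\Phi_0$ is divisible by $\prod_{j<l}(t_j-t_l)$ and, being symmetric, by its square. The square has degree $J(J-1)>2J-1\geq n$. Hence $\Phi_0=0$.

It follows that $H_t'(t_j)=0$ for all $t$ and $j$. When the $t_j$ are distinct, $H_t-H_t(t_1)$ has $J$ double roots and degree less than $2J$, so it is zero. Thus $\Phi$ and all its first partial derivatives vanish at every $\pi(t)$. Change variables to $q_1,\ldots,q_n$, where $q_i$ is the polynomial in $\pi$ that defines $Q_i$. This change is triangular, invertible, and preserves weight. At $\pi(t)$ the $q_i$ are the elementary symmetric functions of $t$. Those with $i>J$ vanish, and those with $i\leq J$ range over a set with nonempty interior. So each monomial of $\Phi$ in the $q_i$ has at least two factors with $i>J$. Such a monomial has weight at least $2J+2>n$. Therefore $\Phi=0$. \textit{Q.E.D.}

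\bigskip

\textbf{Proof of Theorem 6:} First take the attribute space to be $[-1,1]^d$, with variable $y$. For small $h>0$, let $\tilde\nu_i$ be the distribution of the function $z(y)=h\,b'y$ when $b$ has distribution $\nu_i$. Put
\[
F=\int\log\av{1+z}\,d(\tilde\nu_0-\tilde\nu_1)(z)=\sum_{n\geq1}\frac{(-1)^{n-1}h^n}{n}\int\av{b'y}^n\,d(\nu_0-\nu_1)(b).
\]
The array $\av{b'y}^n$ is a polynomial of degree $n$ in $b$, so the terms with $n\leq2J-1$ vanish. Hence $\|F\|_\cR\leq Ch^{2J}$. Lemma A3 with $w=1$ and $\varepsilon=h$ gives $\sigma=\sigma_+-\sigma_-$ with $\int\log\av{1+z}\,d\sigma=F$, total mass zero, and total variation at most $Ch^{2J-K}=Ch$.

The measures $\tilde\nu_0+\sigma_-$ and $\tilde\nu_1+\sigma_+$ have the same mass and give the same integral to $\log\av{1+z}$. After normalization they are distributions of $z$ for which the utilities $\log(1+z)$ have the same choice probabilities at every menu. They are within $Ch$ of $\tilde\nu_0$ and $\tilde\nu_1$ in total variation.

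Transfer them to $\cX$ by setting $u(x)=\log\{1+z(\sin((x-x_0)/h))\}$, with the sine applied to each coordinate. Equality of choice probabilities is preserved. Every $z$ involved has $\|z\|\leq Ch$, so $\sup|\nabla u|$ is bounded by a constant $M$ that does not depend on $h$. For $z(y)=h\,b'y$ we have $\nabla u(x_0)=b$. The conclusion follows by taking $h$ small. \textit{Q.E.D.}

\bigskip

\begin{center}
\textbf{REFERENCES}
\end{center}

\setlength{\parindent}{0cm}\setlength{\parskip}{.15cm}

\textsc{Allen, R., and J. Rehbeck} (2020): ``Identification of Random Coefficient Latent Utility Models,'' arXiv:2003.00276.

\textsc{Aouad, A., A. El Gadarri, and V.F. Farias} (2025): ``The Sign Estimator: LLM Alignment in the Face of Choice Heterogeneity,'' arXiv:2510.23965.

\textsc{Berry, S., and P. Haile} (2010): ``Nonparametric Identification of Multinomial Choice Demand Models with Heterogeneous Consumers,'' Cowles Foundation Discussion Paper 1718.

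\textsc{Bhattacharya, D.} (2018): ``Empirical Welfare Analysis for Discrete Choice: Some General Results,'' \textit{Quantitative Economics} 9, 571--615.

\textsc{Bonhomme, S.} (2012): ``Functional Differencing,'' \textit{Econometrica} 80, 1337--1385.

\textsc{Buchstaber, V.M., and E.G. Rees} (2002): ``The Gelfand Map and Symmetric Products,'' \textit{Selecta Mathematica} 8, 523--535.

\textsc{Chernozhukov, V., I. Fern\'andez-Val, and W.K. Newey} (2019): ``Nonseparable Multinomial Choice Models in Cross-Section and Panel Data,'' \textit{Journal of Econometrics} 211, 104--116; arXiv:1706.08418.

\textsc{Escanciano, J.C.} (2023): ``Irregular Identification of Structural Models with Nonparametric Unobserved Heterogeneity,'' \textit{Journal of Econometrics} 234, 106--127.

\textsc{Fox, J.T., and A. Gandhi} (2016): ``Nonparametric Identification and Estimation of Random Coefficients in Multinomial Choice Models,'' \textit{RAND Journal of Economics} 47, 118--139.

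\textsc{Fox, J.T., K. Kim, S.P. Ryan, and P. Bajari} (2012): ``The Random Coefficients Logit Model Is Identified,'' \textit{Journal of Econometrics} 166, 204--212.

\textsc{Gautier, E., and Y. Kitamura} (2013): ``Nonparametric Estimation in Random Coefficients Binary Choice Models,'' \textit{Econometrica} 81, 581--607.

\textsc{G\"olz, P., N. Haghtalab, and K. Yang} (2025): ``Distortion of AI Alignment: Does Preference Optimization Optimize for Preferences?'' arXiv:2505.23749.

\textsc{Karlin, S., and W.J. Studden} (1966): \textit{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience.

\textsc{McFadden, D., and K. Train} (2000): ``Mixed MNL Models for Discrete Response,'' \textit{Journal of Applied Econometrics} 15, 447--470.

\textsc{Scheid, A., J. Wan, G. Aridor, N. Kallus, and A. Bibaut} (2026): ``Semiparametric Inference on Identification Sets in Choice Modeling,'' arXiv:2607.21790.

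\textsc{Small, K.A., and H.S. Rosen} (1981): ``Applied Welfare Economics with Discrete Choice Models,'' \textit{Econometrica} 49, 105--130.

\end{document}
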